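# When Can Shrinking Towards Marginal Regression Improve on Least Squares?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asimit, Cidota, Chen and Asimit proposed averaging the ordinary least squares (OLS) estimator with marginal regression. Their optimal weight lowers the mean square error, but it depends on the unknown parameters. We ask for which designs *any* weight computed from the data lowers that error at every parameter value, assuming Gaussian errors of unknown variance. The answer depends on the matrix $B=(X^TX)^{-1}-\operatorname{diag}(X^TX)^{-1}$, which is indefinite unless the covariates are orthogonal. A nonnegative weight can succeed if and only if the largest eigenvalue of $B$ is smaller than the sum of its other positive eigenvalues. Weights of both signs can do more, and then the negative eigenvalues matter. If $B$ has exactly one negative eigenvalue, finitely many linear programs decide the question in any dimension, outside a null set of spectra. For at most four covariates we give the complete answer in closed form. Three positive eigenvalues that fail the first criterion are rescued by the negative one exactly when it lies in an explicit interval.

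**Keywords and phrases:** Linear regression; Linear shrinkage; Marginal regression; Minimax estimation.

**JEL classification:** C13, C20

## 1 Introduction

Since James and Stein (1961), it has been known that an unbiased estimator can often be improved by moving it towards a biased *target*. The weight on the target is the *shrinkage intensity*. A fixed nonzero intensity does harm when the bias of the target is large, so a uniform improvement requires an intensity that depends on the data.

Asimit et al. (preprint) take as target the *marginal regression* estimator, which fits each covariate separately. They call the result the *Linear Shrinkage (LSh)* estimator. Their Theorem 3 finds the intensity with the smallest *Mean Squared Error (MSE)*, which depends on the unknown parameters, and their Theorem 4 studies its plug-in version asymptotically. Their target has an unusual feature. For standardized covariates, it contracts OLS along the principal components whose correlation eigenvalue is below one, and stretches it along those whose eigenvalue is above one.

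This paper asks when some computable intensity dominates OLS in finite samples. We allow every measurable choice, including plug-in and cross-validated ones, and we assume Gaussian errors.

We make three contributions. *First*, we settle the question for nonnegative intensities in every dimension. The stretched directions play no role there. *Second*, we show that intensities of both signs can use a stretched direction to obtain an improvement that no intensity of constant sign achieves. When exactly one direction is stretched, we determine when improvement is possible, apart from a boundary case. *Third*, we solve the problem completely for up to four covariates, boundary included.

### 1.1 Literature Review

Let $\Sigma=X^TX$ and $z=X^Ty$. Averaging $\widehat\beta^{OLS}=\Sigma^{-1}z$ with a target $Tz$, where $T$ is symmetric, gives

$$\widehat\beta(\rho)=\widehat\beta^{OLS}-\rho Bz,\qquad B=\Sigma^{-1}-T. \tag{1.1}$$

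The classical sufficient condition for improvement is

$$\operatorname{Tr}B>2\lambda_{\max}(B). \tag{1.2}$$

For $T=0$ it is due to Bock (1975) and Brown (1975), who also show that it is necessary among spherically symmetric intensities. Tan (2015, Theorem 1) proves its sufficiency for every $B\succeq0$. Casella (1980) gives necessary and sufficient conditions for a class of ridge rules of prescribed form. Green and Strawderman (1991), Judge and Mittelhammer (2004) and Hansen (2016) give sufficient conditions for particular averages of two estimators. We know of no earlier characterization over all intensities when $B$ is indefinite.

Our proofs use three established ideas. The constructions rest on the integration by parts of Stein (1981). The impossibility results follow the method of Blyth (1951) and the link between admissibility and recurrence found by Brown (1971). Our recurrence criterion is a continuous relative of the cut criterion of Nash-Williams (1959).

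Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in the Supplementary Material.

## 2 Main Results

**Assumption 2.1.** *The model is $y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p<n$ and $\epsilon\sim N(0,\sigma^2I_n)$. The matrix $B$ in (1.1) has both positive and negative eigenvalues. The positive ones, counted with multiplicity, are $a_1\ge\dots\ge a_P$.*

LSh has $T=\operatorname{diag}(\Sigma)^{-1}$. Its matrix $B$ is indefinite unless $\Sigma$ is diagonal: if $B$ were semidefinite, then so would be $\operatorname{diag}(\Sigma)-\Sigma$, whose diagonal is zero. Moreover, $B$ is congruent to $R^{-1}-I_p$, where $R$ is $\Sigma$ rescaled to unit diagonal. For centered covariates, its negative eigenvalues thus correspond to the correlation eigenvalues above one.

A *rule* is a measurable function $\widehat\rho$ of $y$ and, possibly, of independent randomization. We write $MSE(\widehat\beta)=\mathbb E\|\widehat\beta-\beta\|^2$. Within a given class of rules, we call OLS

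- *improvable* if some rule has $MSE(\widehat\beta(\widehat\rho))<MSE(\widehat\beta^{OLS})$ for all $\beta$ and $\sigma$;
- *unimprovable* if, for each fixed $\sigma$, every rule with $MSE(\widehat\beta(\widehat\rho))\le MSE(\widehat\beta^{OLS})$ for all $\beta$ vanishes almost surely.

The positive results therefore hold with $\sigma$ unknown, and the negative ones hold even with $\sigma$ known.

### 2.1 Nonnegative Intensities

**Theorem 1.** *Let Assumption 2.1 hold. If*

$$a_1<a_2+\dots+a_P, \tag{2.1}$$

*then OLS is improvable by rules with values in $[0,1]$. Otherwise it is unimprovable by rules with values in $[0,\infty)$.*

The plug-in intensity of Asimit et al. lies in $[0,1]$. When (2.1) fails, it is worse than OLS at some $\beta$, and so is every other nonzero rule with values in $[0,1]$. Applying Theorem 1 to $-B$ covers nonpositive rules.

### 2.2 Real Intensities

The optimization that defines LSh is over all real $\rho$, so we now drop the sign constraint. For a vector $\ell$ with nonnegative entries, put

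$$\Gamma(\ell)=\sum_j\ell_j-2\max_j\ell_j .$$

Let $-c$ be a negative eigenvalue of $B$. A *schedule* consists of a set $S\subseteq\{1,\dots,P\}$ with at least two elements, a number $r\in[0,1]$, and release times $r_j=0$ for $j\in S$ and $r_j\in[r,1]$ for $j\notin S$. Define

$$\ell(t)=\big(a_1(t-r_1)_+,\dots,a_P(t-r_P)_+,\ c(1-t)\big),\qquad \kappa=\max_{\text{schedules}}\ \min_{r\le t\le1}\Gamma(\ell(t)). \tag{2.2}$$

Since $\Gamma$ is concave, the minimum is attained at $r$, at a release time or at $1$. Fixing $S$ and the order of the release times therefore shows that $\kappa$ is the largest value of finitely many linear programs.

**Theorem 2.** *Let Assumption 2.1 hold with $P\ge3$, and let $-c$ be a negative eigenvalue of $B$.*

*i) If $\kappa>0$, then OLS is improvable by real rules.*

*ii) If $\kappa<0$ and $B$ has exactly one negative eigenvalue, counted with multiplicity, then OLS is unimprovable by real rules.*

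*iii) For fixed $c,a_1,\dots,a_{P-1}$, at most one value of $a_P\in(0,a_{P-1}]$ gives $\kappa=0$.*

### 2.3 At Most Four Covariates

**Theorem 3.** *Let Assumption 2.1 hold, and let $B$ have rank at most four.*

*i) If $B$ has at most two eigenvalues of each sign, then OLS is unimprovable by real rules.*

*ii) Otherwise, replace $B$ by $-B$ if necessary, so that its nonzero eigenvalues are $a_1\ge a_2\ge a_3>0>-c$. Put $u=a_2-a_3$ and $v=a_2+a_3$. Then OLS is improvable by real rules if $a_1<v$, or if*

$$u(a_1-v)<vc\quad\text{and}\quad uc<v(a_1-u). \tag{2.3}$$

*In all other cases it is unimprovable by real rules.*

In particular, LSh never dominates OLS when $p\le3$. Suppose next that $a_1>a_2+a_3$ and $a_2>a_3$. As $c$ increases, OLS is first unimprovable, then improvable on the interval

$$\frac uv(a_1-v)<c<\frac vu(a_1-u),$$

and then unimprovable again. By Theorem 1, every dominating rule in this interval takes both signs.

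### 2.4 Comparison with the Unbiased Risk Estimate

The usual proof of dominance shows that Stein's unbiased estimate of the gain in MSE is nonnegative everywhere. The next result, in the spirit of Brown (1988), shows the limits of that method.

**Proposition 1.** *Let $B$ be indefinite. If a $C^1$ function $\rho\not\equiv0$ satisfies $2\sigma^2\operatorname{div}(\rho(z)Bz)\ge\rho(z)^2\|Bz\|^2$ for all $z$, then (1.2) holds for $B$ or for $-B$.*

### 2.5 Escape Paths and Cuts

Let $b_1,\dots,b_d$ be the nonzero eigenvalues of $B$. Informally, a dominating rule carries a flux to infinity along the lines of $\dot z=\pm Bz$. If $\ell_j$ is the logarithmic size of the $j$th eigen-coordinate, a region can carry a flux of order $e^{\Gamma(\ell)}$. The noise hides the flow at unit scale, so a coordinate near zero can be held there. The next two propositions make this precise.

An *escape path* is a continuous, piecewise linear map $\ell:[0,\infty)\to\mathbb R_+^d$ with the following properties.

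- Each piece has a direction $\varsigma\in\{-1,1\}$. On that piece, every coordinate either *moves*, with $\dot\ell_j=\varsigma b_j$, or is *held*, with $\ell_j=0$.
- A coordinate with $b_j<0$ is held only when $\varsigma=1$.
- $\Gamma(\ell(\theta))\ge2\varepsilon\theta-C$ for some $\varepsilon>0$ and $C$.

**Proposition 2.** *Let Assumption 2.1 hold. If some subcollection of $b_1,\dots,b_d$ that includes a positive eigenvalue has an escape path, then OLS is improvable by real rules. If the path uses all $d$ eigenvalues, has $\varsigma\equiv1$ and never holds a coordinate with $b_j>0$, then the rule can take values in $[0,1]$.*

For $J\subseteq\{1,\dots,d\}$ and $K>0$, write

$$\partial_J=\sum_{j\in J}b_j\frac{\partial}{\partial\ell_j},\qquad W_J(\ell)=\exp\Big\{\Gamma(\ell)-K\sum_{j\notin J}\ell_j\Big\}.$$

**Proposition 3.** *Let Assumption 2.1 hold. Let $\phi_1,\dots,\phi_I$ be nonnegative Lipschitz functions on $\mathbb R_+^d$ whose sum tends to infinity with $\|\ell\|$. Suppose that for some $K$, and for all $i$, $J$ and $M$,*

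$$\sup_{A\ge0}\int \mathbf 1\{\phi_1,\dots,\phi_{i-1}\le M,\ A\le\phi_i\le A+1,\ \partial_J\phi_i\ne0\}\,W_J\,d\ell<\infty. \tag{2.4}$$

*Then OLS is unimprovable by real rules.*

## 3 Examples

We take $\Sigma$ to be a correlation matrix $R$. An eigenvalue $\lambda$ of $R$ then gives the eigenvalue $1/\lambda-1$ of the LSh matrix $B$.

*First*, let all correlations equal $\varrho\in(0,1)$, with $p\ge4$. Then $B$ has $p-1$ equal positive eigenvalues, so an intensity in $[0,1]$ dominates OLS for every $\varrho$. The classical condition (1.2) requires $\varrho>2/\{(p-1)(p-2)\}$.

*Second*, let $p=4$ and $R=H\operatorname{diag}(\lambda)H^T$, where $H$ is an orthogonal matrix with entries $\pm1/2$. This is a correlation matrix whenever the eigenvalues are positive and sum to four. Table 1 follows from Theorems 1 and 3.

**Table 1: Is OLS improvable by LSh?**

| Eigenvalues of $R$ | $(a_1,a_2,a_3)$ | $c$ | Nonnegative rule | Real rule |
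|---|---|---|---|---|
| $1/3,\ 1/3,\ 1/3,\ 3$ | $(2,2,2)$ | $2/3$ | Yes | Yes |
| $1/6,\ 1/4,\ 1/2,\ 37/12$ | $(5,3,1)$ | $25/37$ | No | Yes |
| $1/7,\ 1/4,\ 1/2,\ 87/28$ | $(6,3,1)$ | $59/87$ | No | No ($c$ too small) |
| $4/5,\ 5/6,\ 49/50,\ 104/75$ | $(1/4,1/5,1/49)$ | $29/104$ | No | No ($c$ too large) |

## 4 Conclusions

Under Gaussian errors, the spectrum of $B$ determines whether a nonnegative intensity can make LSh uniformly better than OLS. For real intensities, we have determined this up to rank four and, outside a null set of spectra, whenever $B$ has one negative eigenvalue. Beyond rank four, the boundary $\kappa=0$ is open, and we have no general characterization when each sign occurs at least twice. The rules constructed here establish existence, and we do not claim that their gains are large.

## References

Asimit, V., Cidota, M. A., Chen, Z., and Asimit, J. Slab and shrinkage linear regression estimation. *Preprint*.

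Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, 22:22–42.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.*, 3:209–218.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42:855–903.

Brown, L. D. (1975). Estimation with incompletely specified loss functions. *J. Amer. Statist. Assoc.*, 70:417–427.

Brown, L. D. (1988). The differential inequality of a statistical estimation problem. In *Statistical Decision Theory and Related Topics IV*, volume 1. Springer.

Casella, G. (1980). Minimax ridge regression estimation. *Ann. Statist.*, 8:1036–1056.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.*, 86:1001–1006.

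Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics*, 190:115–132.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1:361–379.

Judge, G. G. and Mittelhammer, R. C. (2004). A semiparametric basis for combining estimation problems under quadratic loss. *J. Amer. Statist. Assoc.*, 99:479–487.

Nash-Williams, C. St. J. A. (1959). Random walk and electric currents in networks. *Proc. Cambridge Philos. Soc.*, 55:181–194.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9:1135–1151.

Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli*, 21:574–603.

# Supplementary Material

## I Proofs

We work in an orthonormal eigenbasis of $B$, and $x\in\mathbb R^d$ lists the coordinates with nonzero eigenvalues. From here on, $y$ denotes a rescaled coordinate. Constants $C$ may change from line to line, and $C_M$ may depend on $M$. The propositions and the lemmas of Section I.7 are proved without the theorems.

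### I.1 Proof of Theorem 1

If (2.1) holds, then $\ell_j(\theta)=\max(b_j,0)\,\theta$ is an escape path, and Proposition 2 applies.

Suppose that (2.1) fails, and let $\rho\ge0$ satisfy the inequality of Lemma 1. Rescale $B$ so that $b_1=a_1=1$. Put $\gamma_j=\max(b_j,0)$, so that $\gamma:=\sum_{j\ge2}\gamma_j\le1$. Take the kernels of Lemma 2 with $k=1$, evaluated at $(x_1,\ell)$, and set

$$\zeta=\zeta_N(x_1e^{-\ell}),\qquad \Omega_\ell=\exp\Big(-\tfrac12\sum_{j\ge2}x_j^2e^{-2\gamma_j\ell}\Big),\qquad m=\int_0^\infty g(\ell)^2(\omega+\zeta)\,\Omega_\ell\,d\ell .$$

Here $g$ is Lipschitz with compact support, $g(0)=1$ and $0\le g\le1$. By Lemma 2, $m$ is a mixture.

The function $m$ decreases in $|x_j|$ for $j\ge2$, so $Bx\cdot\nabla m\ge\sum_j\gamma_jx_j\partial_jm$. By (I.7) and integration by parts in $\ell$,

$$\sum_j\gamma_jx_j\partial_jm=\zeta_N(x_1)\Omega_0+\mathcal R,\qquad \mathcal R=\int_0^\infty\big\{2gg'(\omega^1+\zeta)\Omega_\ell-g^2\omega^0\partial_\ell\Omega_\ell\big\}d\ell .$$

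Since $\rho\ge0$, Lemma 1 gives

$$2\int\rho\,\zeta_N\Omega_0\le\int\big(-2\rho\mathcal R-L^2\rho^2\|Bx\|^2m\big)\le L^{-2}\int\frac{\mathcal R^2}{\|Bx\|^2m}\,dx .$$

By the Cauchy–Schwarz inequality,

$$\frac{\mathcal R^2}m\le\int_0^\infty\big\{4g'^2(\omega^1+\zeta)+g^2\omega^0(\partial_\ell\log\Omega_\ell)^2\big\}\Omega_\ell\,d\ell .$$

In the first term we use $\|Bx\|^2\ge x_1^2$. Its contribution is at most $C_N\int g'^2e^{(\gamma-1)\ell}d\ell\le C_N\int g'^2$.

The second term vanishes if $\gamma=0$. Otherwise, let $\gamma_*$ be the smallest positive $\gamma_j$ and put $y_j=x_je^{-\gamma_j\ell}$. Then

$$\frac{(\partial_\ell\log\Omega_\ell)^2}{\|Bx\|^2}=\frac{(\sum_{j\ge2}\gamma_jy_j^2)^2}{\|Bx\|^2}\le e^{-2\gamma_*\ell}\sum_{j\ge2}y_j^2 .$$

This term therefore contributes at most $C\int_0^\infty e^{(\gamma-1-2\gamma_*)\ell}d\ell$, which is finite and free of $N$ and $g$.

Letting $\int g'^2\to0$ gives $\int\rho\,\zeta_N\Omega_0\le C$ for every $N$. As $\zeta_N(x_1)\to\infty$ for $x_1\neq0$, Fatou's lemma yields $\rho=0$ almost everywhere. ∎

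### I.2 Proof of Theorem 2

**Part i).** Take an optimal schedule and $q>1$, and use the eigenvalues $a_1,\dots,a_P,-c$. For $k=0,1,2,\dots$ make two passes, both with $\ell_j=a_j(t-q^kr_j)_+$ in the positive coordinates.

- In the forward pass, $t$ increases at unit speed from $q^{k-1}r$ to $q^{k+1}$, and the negative coordinate equals $c(q^k-t)_+$.
- In the backward pass, $t$ decreases at unit speed from $q^{k+1}$ to $q^kr$, and the negative coordinate equals $c(q^{k+1}-t)$.

The passes join continuously, because every positive coordinate outside $S$ vanishes at the end of a backward pass. The negative coordinate is held only in forward passes.

Every state in round $k$ is within $C(q-1)q^k$ of $q^k\ell(t)$ for some $t\in[r,1]$. For $q$ close to one, $\Gamma\ge\kappa q^k/2$ throughout the round. The time elapsed by the end of the round is $O(q^k)$. We have thus built an escape path, and Proposition 2 applies.

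**Part ii).** We verify (2.4). Call $\ell_j/|b_j|$ the *age* of coordinate $j$. Let $t_1\ge\dots\ge t_P$ be the ordered ages of the positive coordinates, which are distinct almost everywhere, and let $t_0$ be the age of the negative one. We say that $J$ *omits* an age if its coordinate is not in $J$. Then $\partial_Jt_i=0$ for an omitted age. Otherwise $\partial_Jt_i=1$ for $i\ge1$, and $\partial_Jt_0=-1$.

Let $o$ be the largest omitted age, with $o=0$ if none is omitted. Since $\Gamma$ is Lipschitz, for all large $K$,

$$W_J(\ell)\le C_M\,e^{\Gamma(\ell')-o}\quad\text{if the ages of $\ell$ and $\ell'$ differ by at most } o+PM. \tag{I.1}$$

We use

$$\phi_1=t_1-t_2,\qquad \phi_i\ge t_i-t_{i+1}\quad(2\le i<P),\qquad \phi_P=t_P+t_0,$$

with the middle functions defined in Step 4. Bounds on all these functions bound all the ages.

*Step 1: the function $\phi_1$.* If $\partial_J\phi_1\ne0$, then $o\ge t_2$. Apply (I.1) with positive ages $(\phi_1,0,\dots,0)$ and negative age $t_0$. This gives $W_J\le Ce^{-|a\phi_1-ct_0|-t_2}$, where $a$ is the eigenvalue of the oldest positive coordinate. The integral over $t_0$, over $t_3,\dots,t_P\le t_2$ and over $t_2$ is bounded uniformly in $\phi_1$.

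*Step 2: a reduction for $i\ge2$.* On $\{\phi_1,\dots,\phi_{i-1}\le M\}$ we have $t_1-t_i\le PM$. If $J$ omits one of $t_1,\dots,t_i$, then (I.1), with all positive ages set to zero, gives $W_J\le C_Me^{-ct_0-t_i}$. This is integrable over the whole region. We may therefore assume that $J$ omits none of $t_1,\dots,t_i$. Put $s=t_i+t_0$. Then $\partial_Js\neq0$ only if $J$ omits $t_0$.

*Step 3: the function $\phi_P=s$.* If $J$ omits $t_0$, apply (I.1) with all positive ages equal to $s$ and negative age zero:

$$W_J\le C_M\exp\{(a_2+\dots+a_P-a_1)s-t_0\}.$$

The schedule with $S=\{1,\dots,P\}$ and $r=1$ shows that $a_2+\dots+a_P-a_1\le\kappa$. The coefficient of $s$ is therefore nonpositive, and (2.4) follows.

*Step 4: the functions $\phi_i$ for $2\le i<P$.* Put $r=t_i-t_{i+1}$. For $0\le h\le t_{i+1}$, let $\ell^h$ have positive ages $(t_j-h)_+$ and negative age $t_0+h$. With $\delta=|\kappa|/4$, define

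$$\mu=\min_{0\le h\le t_{i+1}}\Gamma(\ell^h),\qquad \phi_i=\max\{r,\ \min(s,\ 2s+\mu/\delta)\}.$$

These functions are continuous and piecewise linear. The part of our region where $s\le s_0$ is bounded, with volume polynomial in $s_0$. It therefore suffices to show that, for large $s$, $W_J$ decays exponentially in $s$ wherever $\partial_J\phi_i\ne0$.

Fix a small $\delta_1>0$, independent of $M$. Since $\Gamma\le C(s+M)$, a large enough $K$ gives $W_J\le C_Me^{-s}$ whenever $o\ge\delta_1s$. So assume that $o<\delta_1s$.

Consider the schedule in which $S$ consists of the $i$ oldest positive coordinates, the other release times are $(t_i-t_j)/s$, and the starting time is $r/s$. Up to $O(M)$, the state $\ell^h$ equals $s$ times the state of this schedule at time $(t_i-h)/s$. These times fill $[r/s,\,1-t_0/s]$. Hence

$$\mu\le\kappa s+C(t_0+M).$$

If $J$ omits $t_0$, then $t_0<\delta_1s$. For small $\delta_1$ and large $s$ we obtain $\mu<-2\delta s$, and so $\phi_i=r$ locally. There are now three cases.

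- Suppose that $\phi_i=s$ locally. Then $J$ does not omit $t_0$, so $\partial_J\phi_i=0$.
- Suppose that $\phi_i=r$ locally. As $r<s$ almost everywhere, $\mu<-\delta s$. If $\partial_Jr\neq0$, then $J$ omits $t_{i+1}$, so every minimizing $h$ is at most $o$.
- Suppose that $\phi_i=2s+\mu/\delta$ locally. Then $\mu\le-\delta s$, and $J$ does not omit $t_0$, so $\partial_Js=0$. A small motion along $\partial_J$ only reparametrizes the states $\ell^h$ with $h>o$. Thus $\partial_J\mu\neq0$ requires some minimizing $h$ to be at most $o$.

In the last two cases, (I.1) with $\ell'=\ell^h$ gives $W_J\le C_Me^{\mu}\le C_Me^{-\delta s}$. This proves (2.4).

**Part iii).** Suppose that $\kappa=0$, and take an optimal schedule. It has $r>0$, since $\Gamma(\ell(0))=-c$. Replace $a_P$ by a larger value not exceeding $a_{P-1}$, and add $P$ to $S$ if it is absent. The $P$th coordinate increases strictly on $[r,1]$ but does not exceed any other coordinate in $S$. The sum therefore increases and the maximum does not, so the new value of $\kappa$ is positive. ∎

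### I.3 Proof of Theorem 3

**Part i).** Let $t$ and $t'$ be the largest ages among the positive and the negative coordinates. Use the single function $\phi_1=t+t'$. If $\partial_J\phi_1\neq0$, then $J$ omits $t$ or $t'$. By symmetry, suppose that it omits $t'$.

As in (I.1), $W_J\le Ce^{-|\ell_1-\ell_2|-t'}$. Here $\ell_1,\ell_2$ are the positive coordinates, with $\ell_2=0$ if there is only one. The integral of $e^{-|\ell_1-\ell_2|}$ over a set on which $t$ ranges over a unit interval is uniformly bounded. The factor $e^{-t'}$ is integrable in the negative coordinates. Hence (2.4) holds.

**Part ii), sufficiency.** If $a_1<v$, use Theorem 1. Condition (2.3) says that the open intervals

$$\Big(\frac u{u+c},\ \frac v{v+c}\Big)\qquad\text{and}\qquad\Big(\frac u{a_1},\ \frac v{a_1}\Big)$$

intersect. Choose $\Delta$ in both, and take $S=\{2,3\}$ and $r_1=r=1-\Delta$. Then $ur<c\Delta<vr$ gives $\Gamma(\ell(r))>0$, and $u<a_1\Delta<v$ gives $\Gamma(\ell(1))>0$. By concavity, $\kappa>0$, and Theorem 2 i) applies.

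**Part ii), necessity.** Let $a_1\ge v$ and suppose that (2.3) fails. We keep $\phi_1$ and $\phi_3$ from Section I.2. Steps 1–3 remain valid, because they use only $a_1\ge a_2+a_3$ and $\phi_2\ge t_2-t_3$.

Let $u'$ and $v'$ be the absolute difference and the sum of the eigenvalues of the two oldest positive coordinates. Let $a'$ be the eigenvalue of the youngest. With $r=t_2-t_3$ and $s=t_2+t_0$, put

$$\phi_2=\operatorname{median}\{(1+u'/c)\,r,\ \ s,\ \ (1+v'/c)\,r\}.$$

The youngest coordinate changes only where $r=0$, and $\phi_2=0$ there. Hence $\phi_2$ is Lipschitz. By Step 2, we may assume that $J$ omits neither $t_1$ nor $t_2$.

Suppose first that $s<(1+u'/c)r$ or $s>(1+v'/c)r$. Then $\phi_2$ is a multiple of $r$, so $\partial_J\phi_2\ne0$ only if $J$ omits $t_3$. Using (I.1) with positive ages $(r,r,0)$ and negative age $s-r$,

$$W_J\le C_M\exp\big\{\min\big(c(s-r)-u'r,\ \ v'r-c(s-r)\big)-t_3\big\}.$$

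In each of the two ranges, one of the two linear forms is negative and has slope $\pm c$ in $s$. The integral over $s$, $t_3$ and $\phi_1\le M$ is therefore bounded uniformly in $r$.

In the remaining range, $\phi_2=s$ and

$$\frac{u'}{u'+c}\le\frac{s-r}s\le\frac{v'}{v'+c}. \tag{I.2}$$

Now $\partial_J\phi_2\neq0$ only if $J$ omits $t_0$. Using (I.1) with positive ages $(s,s,s-r)$ and negative age zero,

$$W_J\le C_M\exp\big\{\min\big(a'(s-r)-u's,\ \ v's-a'(s-r)\big)-t_0\big\}.$$

One of these two forms is nonpositive throughout (I.2). If $a'=a_1$, this is because the two intervals above are disjoint. Otherwise $u'\ge a'$, because $a_1\ge a_2+a_3$, and the first form is nonpositive. The form has slope $\pm a'$ in $r$, so the integral over $r$, $t_0$ and $\phi_1\le M$ is bounded uniformly in $s$. This proves (2.4). ∎

### I.4 Proof of Proposition 1

Choose $z$ with $\rho(z)\neq0$ and with no zero eigen-coordinate. The function $h(t)=e^{t\operatorname{Tr}B}\rho(e^{tB}z)$ satisfies

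$$2\sigma^2h'\ge h^2e^{-t\operatorname{Tr}B}\|Be^{tB}z\|^2 .$$

If $h(0)>0$, integrating $(1/h)'$ shows that the coefficient of $h^2$ is integrable on $[0,\infty)$. This is (1.2). If $h(0)<0$, the same argument in reverse time gives (1.2) for $-B$. ∎

### I.5 Proof of Proposition 2

Write $\mathcal Lf=\operatorname{div}(fBx)$. A *certificate* consists of a measurable function $f$, a measurable vector field $F$ and a positive $C^1$ function $w$ such that

$$\mathcal Lf\ge w+\operatorname{div}F\quad\text{as distributions}, \tag{I.3}$$

$$|f|+\|F\|\le Cw,\qquad (1+\|x\|^2)\,w\le C,\qquad 0\le-\operatorname{sgn}(x_j)\,\partial_jw\le \frac{Cw}{1+|x_j|}. \tag{I.4}$$

By Lemma 3, it suffices to construct one. We first do so on the coordinates used by the path.

*Step 1: transport along the path.* Put $y_j=x_je^{-\ell_j(\theta)}$, and let $y_+$ collect the coordinates with $b_j>0$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on the unit ball. With $\varphi(y)=(1+y^2)^{-1}$, $\tau(y)=(1+\|y\|^2)^{-\nu}$ and $\nu\ge1$, define

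$$\Phi_\theta=e^{-\sum_j\ell_j}\chi(y_+)\prod_{b_j<0}\varphi(y_j),\qquad \Psi_\theta=e^{-\sum_j\ell_j}\tau(y_+)\prod_{b_j<0}\varphi(y_j).$$

Then $\Phi_\theta\le C\Psi_\theta$ and

$$(1+\|x\|^2)\Psi_\theta\le e^{-\Gamma(\ell(\theta))}\le Ce^{-2\varepsilon\theta}.$$

Each $\Psi_\theta$ satisfies the last condition of (I.4), with a constant free of $\theta$. Direct differentiation gives

$$\varsigma\mathcal L\Phi_\theta=-\partial_\theta\Phi_\theta+\varsigma\sum_{j\text{ held}}b_j\,\partial_j(x_j\Phi_\theta).$$

For a held coordinate with $b_j>0$, we have $|x_j|\Phi_\theta\le C\Phi_\theta$, so its term is the divergence of a field bounded by $C\Phi_\theta$.

For a held coordinate with $b_j<0$, we have $\varsigma=1$. Given $\varepsilon'>0$, choose a smooth, compactly supported $\psi$ with $0\le\psi\le1$, $\psi=1$ on $[-1,1]$ and $|x\psi'|\le\varepsilon'$. Since $(x\varphi)'\le0$ for $|x|\ge1$,

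$$-(x\varphi)'\ge-\varepsilon'\varphi-(x\psi\varphi)' .$$

For small $\varepsilon'$ we obtain

$$\varsigma\mathcal L\Phi_\theta\ge-\partial_\theta\Phi_\theta-\tfrac\varepsilon2\Phi_\theta+\operatorname{div}F_\theta,\qquad \|F_\theta\|\le C\Phi_\theta .$$

Multiply by $e^{\varepsilon\theta}$, integrate by parts and discard the nonnegative term $\Phi_0$. With $F=\int_0^\infty e^{\varepsilon\theta}F_\theta\,d\theta$, this gives

$$\mathcal L\int_0^\infty\varsigma e^{\varepsilon\theta}\Phi_\theta\,d\theta\ \ge\ \frac\varepsilon2\int_0^\infty e^{\varepsilon\theta}\Phi_\theta\,d\theta+\operatorname{div}F. \tag{I.5}$$

Suppose that $\varsigma\equiv1$ and no positive coordinate is held. Compact support of $\chi$ was then not needed, so (I.5) also holds with $\Psi$ in place of $\Phi$. This gives a certificate with $f=\int e^{\varepsilon\theta}\Psi_\theta\,d\theta>0$ and $w=\varepsilon f/2$, which proves the second claim.

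*Step 2: adding tails.* In general, let $a_*$ be the smallest positive eigenvalue used. For large $\nu$,

$$-\mathcal L\Psi_\theta\ge\Big(2\nu a_*\frac{\|y_+\|^2}{1+\|y_+\|^2}-\sum_j|b_j|\Big)\Psi_\theta\ge\Psi_\theta-C_1\Phi_\theta .$$

Put $\delta=\varepsilon/(2C_1)$. Together with (I.5), this shows that

$$f=\int_0^\infty e^{\varepsilon\theta}(\varsigma\Phi_\theta-\delta\Psi_\theta)\,d\theta,\qquad w=\delta\int_0^\infty e^{\varepsilon\theta}\Psi_\theta\,d\theta$$

and $F$ form a certificate.

*Step 3: adding the unused eigenvalues.* Let $(f,F,w)$ be a certificate, and add a coordinate $y$ with eigenvalue $b\neq0$. By (I.4), $|\mathcal Lw|\le Cw$. With one-dimensional $\chi$ and $\tau$, and with $\nu$ large, the enlarged operator therefore satisfies

$$-\operatorname{sgn}(b)\,\mathcal L(\tau w)\ge(\tau-C_2\chi)\,w .$$

Hence

$$f_{\rm new}=\chi f-C_2^{-1}\operatorname{sgn}(b)\,\tau w,\qquad F_{\rm new}=(\chi F,\ by\chi f),\qquad w_{\rm new}=C_2^{-1}\tau w$$

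is a certificate in one more dimension. Repeating this step completes the proof. ∎

### I.6 Proof of Proposition 3

Let $\rho$ satisfy the inequality of Lemma 1, and use the kernels of Lemma 2 with $2k-2\ge K$. For a compactly supported Lipschitz function $g$ on $\mathbb R_+^d$ that equals one on $[0,1]^d$, put

$$m=\int g^2\prod_j\omega(x_j,\ell_j)\,d\ell=\sum_J\int g^2\omega_J\,d\ell,\qquad \omega_J=\prod_{j\in J}\omega^1(x_j,\ell_j)\prod_{j\notin J}\omega^0(x_j,\ell_j).$$

This is a mixture. It is bounded below by the positive function $m_*=\int_{[0,1]^d}\prod_j\omega\,d\ell$, which does not depend on $g$. By (I.7), integration by parts and the Cauchy–Schwarz inequality,

$$Bx\cdot\nabla m=2\sum_{J\ne\emptyset}\int g\,(\partial_Jg)\,\omega_J\,d\ell,\qquad \frac{(Bx\cdot\nabla m)^2}m\le4\sum_{J\ne\emptyset}\int(\partial_Jg)^2\omega_J\,d\ell .$$

Bound $\|Bx\|$ below by $|b_jx_j|$, where $j$ maximizes $\ell_j$ over $J$. Then

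$$\int\frac{\omega_J}{\|Bx\|^2}\,dx\le C\exp\Big\{\sum_{j\in J}\ell_j-2\max_{j\in J}\ell_j-(2k-1)\sum_{j\notin J}\ell_j\Big\}\le CW_J .$$

Lemma 1 and a second use of the Cauchy–Schwarz inequality give

$$\int\rho^2\|Bx\|^2m_*\le C\sum_J\int(\partial_Jg)^2W_J\,d\ell. \tag{I.6}$$

Take $g=\prod_ig_i(\phi_i)$, where $g_i$ equals one on $[0,M_i]$ and falls linearly to zero at $2M_i$. By (2.4), the right side of (I.6) is at most $\sum_iC_i/M_i$, where $C_i$ depends only on $M_1,\dots,M_{i-1}$. Choosing $M_1,M_2,\dots$ large in turn makes this arbitrarily small. Thus $\rho=0$ almost everywhere. ∎

### I.7 Ancillary Results

By scaling, we may take $\sigma=1$. For a rule $\widehat\rho$, the gain in MSE over OLS is

$$G(\beta)=\mathbb E\big[2\widehat\rho\,(\widehat\beta^{OLS}-\beta)^TBz-\widehat\rho^{\,2}\|Bz\|^2\big].$$

The logarithmic gradient of the density of $z\sim N(\Sigma\beta,\Sigma)$ is $-(\widehat\beta^{OLS}-\beta)$.

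Fix $\varepsilon_0\in(0,1/2]$ and put $L^2=\lambda_{\max}(\Sigma)/\varepsilon_0$. A *mixture* is the convolution of a finite positive measure with the $N(0,\varepsilon_0I)$ density.

**Lemma 1.** *Let $x$ list the coordinates of $z/L$ with nonzero eigenvalues. Write the rule as $\rho(x,U)$, where $U$ contains the other coordinates of $z/L$, the residuals and the randomization. If the rule has MSE at most that of OLS for all $\beta$, then every mixture $m$ on $\mathbb R^d$ satisfies*

$$L^2\int\rho^2\|Bx\|^2m\le-2\int\rho\,Bx\cdot\nabla m<\infty .$$

*The integrals are over $dx$ and the law of $U$, with the other coordinates of $z/L$ given the standard normal law.*

*Proof.* Let $p_\beta$ be the density of $z/L$. The residuals and the randomization are independent of $z$, and their law does not depend on $\beta$. Hence

$$G(\beta)=\int\big(-2\rho\,Bx\cdot\nabla p_\beta-L^2\rho^2\|Bx\|^2p_\beta\big)\ge0 .$$

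The covariance of $z/L$ is at most $\varepsilon_0I$. The product of $m$ with standard normal densities in the other coordinates is therefore $\int p_\beta\,\pi(d\beta)$ for a finite positive measure $\pi$. Now integrate $G$ against $\pi$. Fubini's theorem applies, because the triangle inequality gives $\mathbb E\,\widehat\rho^{\,2}\|Bz\|^2\le4\operatorname{Tr}\Sigma^{-1}$ for all $\beta$. ∎

For an integer $k\ge1$, let

$$\Theta(y)=e^{-y^2/2}\sum_{j<k}\frac{(y^2/2)^j}{j!},\qquad \vartheta(y)=-y\Theta'(y)=\frac{2(y^2/2)^k}{(k-1)!}\,e^{-y^2/2}.$$

For $x\in\mathbb R$ and $\ell\ge0$, define

$$\omega^0=2ke^{-2k\ell}\,\Theta(xe^{-\ell}),\qquad \omega^1=(1-e^{-2k\ell})\,\vartheta(xe^{-\ell}),\qquad \omega=\omega^0+\omega^1 .$$

Since $\omega=\partial_\ell\{(1-e^{-2k\ell})\Theta(xe^{-\ell})\}$,

$$x\,\partial_x\omega=-\partial_\ell\omega^1,\qquad \omega^1(x,0)=0. \tag{I.7}$$

Finally, let $\zeta_N(y)=N^{-2}(\cosh Ny-1)\,e^{-y^2/2}$ for $N>0$.

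**Lemma 2.** *If $\varepsilon_0$ is small enough in terms of $k$, then $\omega(\cdot,\ell)$ is a mixture for every $\ell\ge0$. For $k=1$, so is $\omega(x,\ell)+\zeta_N(xe^{-\ell})$, for every $N$.*

*Proof.* In the variable $y=xe^{-\ell}$, the mixing variance is $\delta=\varepsilon_0e^{-2\ell}$. Put $\delta'=\delta/(1-\delta)$. Let $Q$ be a polynomial plus a multiple of $\cosh Ny$, and define

$$Q^*(y)=\mathbb E\,Q(y+\mathrm i\sqrt{\delta'}Z),\qquad Z\sim N(0,1).$$

Completing the square shows that $Q(y)e^{-y^2/2}$ is the convolution of the $N(0,\delta)$ density with

$$(1-\delta)^{-1/2}\,Q^*\Big(\frac y{1-\delta}\Big)\,e^{-y^2/(2(1-\delta))}.$$

It remains to check that $Q^*\ge0$. For $Q=y^{2j}$, $Q^*$ is a rescaled even Hermite polynomial, so $Q^*\ge-C\delta'^{\,j}$. For $\omega$, this gives $Q^*\ge e^{-2k\ell}(2k-C\varepsilon_0)$. For $\zeta_N$,

$$Q^*=N^{-2}\big(e^{-N^2\delta'/2}\cosh Ny-1\big)\ge-\delta'/2\ge-\varepsilon_0e^{-2\ell}.$$

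Both claims follow for small $\varepsilon_0$. ∎

**Lemma 3.** *Let $(f,F,w)$ satisfy (I.3) and (I.4) on $\mathbb R^d$, and let $\widehat\sigma^2$ be the usual unbiased variance estimator. For all small $\eta>0$, the rule $\widehat\rho=f(x)$, where $x$ lists the coordinates of $z/(\eta\widehat\sigma)$ with nonzero eigenvalues, has MSE strictly below that of OLS for all $\beta$ and $\sigma$.*

The function $f$ is bounded, and a certificate may be multiplied by any positive constant. We can therefore always arrange $|\widehat\rho|\le1$.

*Proof.* The rule is scale invariant, so take $\sigma=1$. Condition on $\widehat\sigma$, which is independent of $z$, and test (I.3) against the conditional density of $z/(\eta\widehat\sigma)$. This is legitimate because $f$, $F$ and $w$ are bounded. We obtain

$$\mathbb E\big[\widehat\rho\,(\widehat\beta^{OLS}-\beta)^TBz\big]\ge\mathbb E\big[w(x)-\eta\widehat\sigma\,\|F(x)\|\,\|\widehat\beta^{OLS}-\beta\|\big].$$

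By (I.4), $\widehat\rho^{\,2}\|Bz\|^2\le C\eta^2\widehat\sigma^2w(x)$. Put $\xi=1+\widehat\sigma+\|\widehat\beta^{OLS}-\beta\|$. Its law is free of $\beta$, and all its moments are finite. For $\eta\le1$,

$$G(\beta)\ge\mathbb E\big[w(x)\,(2-C\eta\xi^2)\big].$$

Let $w_0$ be the value of $w$ at the coordinates of $\Sigma\beta/\eta$. The last condition in (I.4) says that $w$ decreases in each $|x_j|$, and that translations and dilations change it by at most polynomial factors. Hence, for some $k$ free of $\beta$ and $\eta$,

$$w(x)\le C(\xi/\eta)^kw_0,\qquad \mathbb E\,w(x)\ge C^{-1}\eta^kw_0 .$$

The second bound comes from the event $\{\widehat\sigma\ge1,\ \|\widehat\beta^{OLS}-\beta\|\le1\}$. Splitting at $\xi=\eta^{-1/4}$ gives

$$\frac{\mathbb E[w(x)\,\eta\xi^2]}{\mathbb E\,w(x)}\le\eta^{1/2}+C\eta^{-2k}\,\mathbb E\big[\xi^{k+2};\ \xi>\eta^{-1/4}\big].$$

The right side is free of $\beta$ and tends to zero with $\eta$. For small $\eta$ we conclude that $G(\beta)\ge\mathbb E\,w(x)>0$ for every $\beta$. ∎
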